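# Convolutional Analysis Operator Learning: Which Filters Admit a Small Error Floor?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bounds of Chun, Hong, Adcock, and Fessler for convolutional analysis operator learning (CAOL) decrease with the amount of training data until they reach a floor. This paper determines how many filter banks can have a small floor, over all training distributions. A bank of $K$ filters of length $R$ has order $RK$ free parameters. The first result shows that, with $s$ active filters per pixel, the banks with a small floor have metric entropy of order only $Rs$, up to logarithms. For well-conditioned data the exact order is $Rs\log(eK/s)$. The second result gives the smallest possible floor of a typical bank, which is close to one for sparse codes. For such banks we also bound the actual error of the CAOL iterates from below, for training sets of every size.

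## I. Introduction

CAOL learns sparsifying filters by alternating between a sparse code update and a filter update [2]. Chun, Hong, Adcock, and Fessler [1] bounded the distance from the updated filters to a true bank $D_{\rm true}$. Their high probability bound contains a term that vanishes as the number of images grows, and a *floor* $\bar\chi$ that does not. They measured small floors on real images. The natural way to strengthen their conclusion would be to prove that the floor is small under a suitable data model for an arbitrary $D_{\rm true}$. For a square bank trained on unrelated patches, this is immediate.

This paper shows that convolution rules out such a strengthening. The first main result is a *deterministic* count of the banks for which any training distribution gives a small floor, with constructions showing that the count is sharp. (See Theorem 1.) The second is a *high probability* lower bound on the floor of a random bank, valid even when the data are designed after seeing the bank. It is followed by a lower bound on the error of the iterates themselves. (See Theorem 2 and Corollary 3.)

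## II. Backgrounds and Preliminaries

### A. CAOL with orthogonality constraints

Let $3\le R\le K$, and allow any image length $N\ge R$. The feasible banks are
$$\mathcal D=\{D\in\mathbb C^{R\times K}: DD^H=I/R\}.$$
As in [1], indices of $x\in\mathbb C^N$ are circular, and $\Psi=\Psi(x)$ is the $N\times R$ matrix with rows $p_n=(x_n,\dots,x_{n+R-1})$. Every $D\in\mathcal D$ satisfies $\|D\|_F=1$ and $\|\Psi D\|_F=\|x\|_2$. CAOL minimizes
$$F(D,\{Z_l\})=\sum_{l=1}^L\big(\|\Psi_lD-Z_l\|_F^2+\alpha\|Z_l\|_0\big),\qquad D\in\mathcal D. \tag{P0}$$
Iteration $i$ obtains $Z_l^{(i)}$ by hard thresholding $\Psi_lD^{(i-1)}$ at $\sqrt\alpha$. When $M_i=\sum_l\Psi_l^HZ_l^{(i)}$ has full row rank, it then sets $D^{(i)}=(RM_iM_i^H)^{-1/2}M_i$.

### B. The floor of the filter update

A *data model* is a law of a pair $(x,Z)\in\mathbb C^N\times\mathbb C^{N\times K}$ such that
$$\Lambda:=\mathbb E\Psi^H\Psi\succ0,\qquad \mathbb E\|Z\|_F^2\le\mathbb E\|x\|_2^2<\infty .$$
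Codes thresholded from any feasible iterate satisfy the energy inequality. The model is *$s$-sparse* if each row of $Z$ has at most $s$ nonzeros. Put
$$M=\mathbb E\Psi^HZ,\qquad \bar\chi(D)=\frac{\|M-\Lambda D\|_F}{\lambda_{\min}(\Lambda)},\qquad \kappa=\frac{\mathbb E\|x\|_2^2}{\lambda_{\min}(\Lambda)}\ge1 .$$
We call the model *white* if $\kappa=1$, that is, if $\Lambda$ is a multiple of $I$.

The high probability bound of [1] on the squared error is at least $5\bar\chi(D_{\rm true})^2$. The deterministic bound of [1] equals this expression for the empirical law of the training set. Our results therefore limit both bounds.

Write $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^HB)$. Pairing $\Lambda D-M$ with $D$ gives
$$\lambda_{\min}(\Lambda)\bar\chi(D)\ \ge\ \mathbb E\|x\|_2^2-\mathbb E\langle Z,\Psi D\rangle\ \ge\ \tfrac12\mathbb E\|Z-\Psi D\|_F^2. \tag{1}$$
Thus the floor vanishes only when the mismatch itself vanishes. Also, for Hermitian $P$ and $D,D'\in\mathcal D$,
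$$2\langle PD,D-D'\rangle=\langle P(D-D'),D-D'\rangle. \tag{2}$$

Throughout, $c,c_0,C$ denote positive absolute constants, and $c,C$ may change from line to line.

## III. Main Results: Limits That Hold for All Training Data

Consider the banks $D$ that have $\bar\chi(D)\le\chi$ for *some* $s$-sparse data model with $\kappa\le\kappa_0$. The model and the image length may depend on $D$. Let $\mathcal E_s(\varepsilon,\chi,\kappa_0)$ be the logarithm of the largest number of such banks at pairwise Frobenius distance at least $\varepsilon$.

**Theorem 1.** *Let $2\le s\le K$ and $0<\varepsilon\le10^{-4}$. Then*
$$cRs\le\mathcal E_s(\varepsilon,0,1)\le\mathcal E_s(\varepsilon,c_0\varepsilon^2,\infty)\le\frac{C}{\varepsilon^2}\,Rs\log^2\frac K\varepsilon. \tag{3}$$
*Moreover, for $1\le\kappa_0<\infty$,*
$$cRs\log\frac{eK}s\le\mathcal E_s(\varepsilon,\varepsilon/4,\kappa_0)\le\frac{C\kappa_0^2}{\varepsilon^2}\,Rs\log\frac{eK}s. \tag{4}$$
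*Both lower bounds hold with white data and hard-thresholded codes, for any given $\alpha>0$.*

Taking $s=K$ shows that $\mathcal D$ itself has entropy at least $cRK$. Yet whenever the bounds of [1] certify an error below $c_0\varepsilon^2$ with $s$-sparse codes, the true bank is within $\varepsilon$ of a much shorter list. That list can be fixed before any data are seen.

The restriction is caused by convolution. Suppose $K=R$ and the rows of $\Psi$ are unconstrained. Then $\Psi=\sqrt R D^H$ gives *every* bank zero floor, with white data and $s=1$.

The second theorem describes typical banks. Define the *density* of a data model, and a function $g$, by
$$\theta=\frac{\mathbb E\sum_n\|p_n\|_2^2\,\|Z_{n,:}\|_0/K}{\mathbb E\sum_n\|p_n\|_2^2},\qquad g(\theta)=\theta\log\frac e\theta,\quad g(0)=0 .$$
The weights discount blank regions, where every bank has zero output. An $s$-sparse model has $\theta\le s/K$.

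**Theorem 2.** *Let $\eta\ge C(\log K/K)^{1/4}$. There is a set $\mathcal G_\eta\subset\mathcal D$, of uniform measure at least $1-e^{-cK\eta^2}$, such that every $D\in\mathcal G_\eta$ and every data model satisfy*
$$\bar\chi(D)\ge\kappa\big(1-\sqrt{g(\theta)}-\eta\big). \tag{5}$$
*Conversely, let $K=R$ and $1\le s\le K$. Every $D\in\mathcal D$ has a white $s$-sparse model with $\bar\chi(D)\le1-\sqrt{g(s/K)}+K^{-1/2}$.*

For example, take density at most $2\%$ and $K$ large. For a typical $D_{\rm true}$, both bounds of [1] then exceed $2$, whatever the data. A uniformly random guess has mean squared error $2$.

The iterates themselves are also obstructed. Let $\operatorname{dist}$ be the Frobenius distance minimized over permutations and phases of the filters.

**Corollary 3.** *Let $D^{(0)},D_{\rm true}\in\mathcal G_\eta$ and $r=\operatorname{dist}(D^{(0)},D_{\rm true})$. Run $T\ge1$ iterations of CAOL on any nonzero training set with any $\alpha$. Suppose that for some $0<\mu\le1$ and all $i\le T$,*
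$$\sqrt R\,\sigma_R(M_i)\ge\mu\,\lambda_{\max}\Big(\sum_l\Psi_l^H\Psi_l\Big). \tag{6}$$
*Then*
$$\operatorname{dist}(D^{(T)},D_{\rm true})\ge\frac{\mu r^2}{8T}-2\eta .$$

Condition (6) is a quantitative form of the rank assumption in [1]. Both banks lie in $\mathcal G_\eta$ with high probability if $D_{\rm true}$ is uniform and $D^{(0)}=D_{\rm true}V$ for a fixed unitary $V$.

The bound does not involve $L$ or $N$. For fixed $\mu$ and $r$, convergence at a rate $Cq^T$ forces $1-q=O(\eta\log(1/\eta))$, which tends to zero with $\eta$. In contrast, the unconstrained patches above recover $D_{\rm true}$ in one iteration, for suitable $\alpha$, whenever the diagonal entries of $V$ are positive and exceed all off-diagonal moduli.

These results concern large banks and make no numerical claim about the experiments in [1]. We do not claim that the exponent $1/4$, or the dependence on $\varepsilon$ and $\kappa_0$, is optimal. As in the proofs of [1], a true bank need only be feasible. The upper bounds in Theorem 1 thus cover minimizers of (P0), but the banks constructed for its lower bounds need not be minimizers.

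## IV. Related Works

For patch-based operators, Seibert et al. [3] bound the generalization error, and Ravishankar, Ma, and Needell [4] prove local linear convergence to an arbitrary unitary transform. Singh, Póczos, and Ma [5] give lower bounds on reconstruction risk in the convolutional synthesis model. These works do not restrict which operators can fit data.

The closest observations concern exact zeros. Analysis operators in general position allow few zero outputs [6], and random dictionaries can leave a multilayer sparse model empty [7]. Neither observation controls approximate sparsity or counts the exceptional operators. We know of no earlier bound on that count, and no earlier lower bound on the floor.

Lemma 4 below is a tool modeled on the work of Cherapanamjeri and Nelson [8] on randomized Hadamard transforms. The idea of sorting coordinates by size and conditioning on the larger ones comes from that paper. We implement it on the unitary group by sequential coupling, in the manner of Marton and Talagrand [9]. We also borrow leverage score sampling [10], random generating sets [11], and a comparison of Gaussian and unitary averages [12].

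## V. Proof of Theorem 1

Let $S$ be the cyclic shift on row vectors, $(a_0,\dots,a_{R-1})S=(a_1,\dots,a_{R-1},a_0)$. Write $S=\Phi^H\operatorname{diag}(\omega^a)\Phi$, where $\omega=e^{2\pi i/R}$ and $\Phi$ is a unitary Fourier matrix. Observe that $p_{n+t}$ and $p_nS^t$ differ only in their last $t$ entries.

### A. Upper bound for arbitrary data

We show that the codes give a short description of the shifts in the coordinates of the bank, and that a few shifts nearly determine the bank.

Let $\chi=c_0\varepsilon^2$, let $D$ have floor at most $\chi$ in an $s$-sparse model, and put $U=\sqrt RD$. Scale the model so that $\lambda_{\min}(\Lambda)=1$, and set $z_n=\sqrt RZ_{n,:}$. By (1),
$$\mathbb E\sum_n\|z_n-p_nU\|_2^2\le2\chi R. \tag{7}$$

*Step 1: one shift.* Fix an integer $0\le t<h:=\lceil\chi R\rceil$, and define
$$v_n=(p_nU,\ p_{n+t}U),\qquad w_n=(z_n,\ z_{n+t}),\qquad P_t=\tfrac12[U,\ S^tU]^H[U,\ S^tU].$$
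Here $P_t$ is an orthogonal projector of rank $R$. The differences $v_n-p_n[U,S^tU]$ lie in a fixed space of dimension $t$. Hence there is a projector $P^+\succeq P_t$, of rank at most $R+t\le R+\chi R$, with $v_nP^+=v_n$ always.

Let $a_n=p_n\Lambda^{-1/2}$, so that $\mathbb E\sum_na_n^Ha_n=I$. Draw $m=\lceil R/\chi\rceil$ independent triples $(x,Z,n)$ with density $\|a_n\|_2^2/R$ relative to the product of the data law and counting measure. Multiply each sampled $a_n,v_n,w_n$ by $\sqrt{R/m}/\|a_n\|_2$, and stack the results into matrices $A,V,W$. Independence and (7) give
$$\mathbb E\|A^HA-I\|_F^2\le R^2/m\le\chi R,\qquad \mathbb E\|W-V\|_F^2\le4\chi R .$$
Fix an outcome in which both squared norms are at most $5\chi R$.

Since $VV^H\succeq A\Lambda A^H\succeq AA^H$, we have $\sigma_i(V)\ge\sigma_i(A)$. Mirsky's inequality gives $\sum_i(\sigma_i(W)-\sigma_i(V))^2\le5\chi R$. So $W$ has at least $R-C\chi R$ singular values that are at least $3/4$. Set
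$$X(W)=I-\big(I+(4W^HW)^m\big)^{-1}.$$
Then $0\preceq X\preceq I$ and $X\preceq4W^HW$. Because $(4/9)^m\le\chi$, we also have $\operatorname{tr}X\ge R-C\chi R$. Using $V(I-P^+)=0$,
$$\|X-P^+\|_F^2\le\operatorname{tr}P^+-\operatorname{tr}X+2\operatorname{tr}X(I-P^+)\le C\chi R+8\|W-V\|_F^2 .$$
Therefore
$$\|X(W)-P_t\|_F\le C\sqrt{\chi R}. \tag{8}$$

*Step 2: counting descriptions.* Each row of $W$ has at most $2s$ nonzeros. There are at most $(2K)^{2sm}$ choices of their positions, each leaving $4sm$ real variables. The real and imaginary parts of the entries of $X(W)$ lie in $[-1,1]$. They are ratios of polynomials of degree at most $4Km$ in these variables, with a positive denominator.

Round these parts down to multiples of $\chi/K$, which changes $X$ by at most $3\chi$ in Frobenius norm. The rounded matrix is determined by the signs of at most $CK^3/\chi$ polynomials. By Warren's theorem [13], $k$ real polynomials of degree at most $d$ in $v$ variables take at most $(Cdk)^v$ sign patterns. The number of possible rounded matrices is thus at most
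$$\exp\big(Csm\log(K/\chi)\big). \tag{9}$$
No bound on the entries of $W$ is needed, which is why $\kappa$ does not appear.

*Step 3: a few shifts suffice.* For an integer $d$ with $2/\chi\le|d|\le R/2$,
$$\Big|\frac1h\sum_{t<h}\omega^{td}\Big|\le\frac R{2h|d|}\le\frac14 .$$
By Hoeffding's inequality and a union bound, there is a list $\mathcal T$ of $\lceil C\log R\rceil$ lags in $[0,h)$ over which the average of $|1-\omega^{td}|^2$ is at least $1$ for every such $d$. Classify the banks by their rounded matrices for $t\in\mathcal T$.

Suppose that $D$ and $D'$ are in the same class. By (8), for all $t\in\mathcal T$,
$$\|U^HU-U'^HU'\|_F+\|U^HS^tU-U'^HS^tU'\|_F\le C\sqrt{\chi R}.$$
Put $Y=U'U^H$. Multiply both differences on the left by $U'$, and the second also on the right by $U^H$. This gives
$$\|YU-U'\|_F+\|YS^t-S^tY\|_F\le C\sqrt{\chi R}.$$
In the Fourier basis the commutator has entries $(\Phi Y\Phi^H)_{ab}(\omega^{bt}-\omega^{at})$. Averaging its squared norm over $\mathcal T$ shows that the entries of $\Phi Y\Phi^H$ at cyclic distance at least $2/\chi$ from the diagonal have total energy at most $C\chi R$.

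Fix $D$. Every $D'$ in its class is then within $C\sqrt\chi$ of the linear space
$$\{\Phi^HB\Phi D:\ B\text{ is supported on the remaining band}\},$$
whose real dimension is at most $10R/\chi$. Choose $c_0$ so that $C\sqrt\chi\le\varepsilon/4$. An $\varepsilon$-separated subset of the class projects to an $\varepsilon/2$-separated subset of the unit ball of this space. It has at most $(1+4/\varepsilon)^{10R/\chi}$ elements. Multiplying by the $|\mathcal T|$-th power of (9) proves the upper bound in (3).

### B. A bound for random banks

From now on, $\zeta$ is uniform on the unit sphere of $\mathbb C^K$.

We use the following consequence of the logarithmic Sobolev inequality in [14] and the Otto–Villani theorem [15]. Any law $\nu'$ on the unitary group $\mathrm U(k)$ can be coupled with Haar measure $\nu$ so that
$$\mathbb E\|Q'-Q\|_F^2\le(C/k)\operatorname{KL}(\nu'\|\nu). \tag{10}$$
Also, $1$-Lipschitz functions of a Haar matrix are sub-Gaussian with variance proxy $C/k$ [14].

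**Lemma 4.** *Let $U/\sqrt R$ be uniform on $\mathcal D$, let $\varphi:\mathbb C^K\to[0,\infty)$ be $2$-Lipschitz, and let $1\le h\le R$. Then*
$$\mathbb E\sup_{\|p\|_2=1}\sum_{t=0}^{h-1}\varphi(pS^tU)^2\le2h\,\mathbb E\varphi(\zeta)^2+\frac{CR\log K}K .$$

*Proof.* Let $p=p(U)$ be a measurable maximizer. It suffices to construct vectors $\zeta_t$, each distributed as $\zeta$, with
$$\mathbb E\sum_{t=0}^{R-1}\|pS^tU-\zeta_t\|_2^2\le CR\log K/K. \tag{11}$$
Complete $\Phi U$ to a Haar unitary matrix $Q^0$ with rows $q_a$. Then $pS^tU=\sum_a\xi_a\omega^{at}q_a$, where $\xi=p\Phi^H$.

Round the numbers $|\xi_a|^2$ to adjacent multiples of $K^{-2}$, preserving their sum. Round the phases to $K^2$-th roots of unity. This changes $\xi$ by at most $C/K$ in squared norm. By Parseval's identity in $t$, the cost in (11) is at most $CR/K$, so we may assume $\xi$ is rounded.

*Labels.* Rank the indices by decreasing $|\xi_a|$, and let $J=\lfloor\log_2(R/2)\rfloor$. For $0\le j<J$, let $\Omega_j$ contain the indices of ranks $2^j,\dots,2^{j+1}-1$. Let $\Omega_J$ contain the rest. With $b_j=\max_{a\in\Omega_j}|\xi_a|^2$, monotonicity gives $\sum_j2^jb_j\le2$.

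Round $2^jb_j$ up to a multiple $\beta_j$ of $1/(J+1)$. Then $\sum_j\beta_j\le3$, and the vector $\beta$ takes at most $2^{4(J+1)}\le R^4$ values. Let the label $\tau_j$ record $\beta$, the sets $\Omega_0,\dots,\Omega_j$, and the entries of $\xi$ on these sets. It takes at most $\exp(C2^j\log K)$ values.

*Coupling.* We construct unitary matrices $Q^1,\dots,Q^{J+1}$. Let $\mathcal H_j$ be generated by $\tau_{j-1}$ and the rows of $Q^j$ indexed by $\Omega_0\cup\dots\cup\Omega_{j-1}$, with $\mathcal H_0$ trivial. We maintain the following property: given $\mathcal H_j$, the other rows of $Q^j$ form a uniform orthonormal basis of the orthogonal complement of those rows. This complement has dimension $K-2^j+1\ge K/2$.

After further conditioning on $\tau_j$, the other rows have density at most $1/\mathbb P(\tau_j\mid\mathcal H_j)$ relative to the uniform law. Apply (10) conditionally to replace them by a basis that is uniform given $(\mathcal H_j,\tau_j)$. The resulting matrix $Q^{j+1}$ has the required property. Entropy is at most the logarithm of the number of values, so $d_j=\|Q^{j+1}-Q^j\|_F$ satisfies
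$$\mathbb E[d_j^2\mid\mathcal H_j]\le C2^j\log K/K. \tag{12}$$
Let $q'_a$ be the rows of $Q^{J+1}$, and set $\zeta_t=\sum_a\xi_a\omega^{at}q'_a$.

*Distribution.* We claim that, given $(\mathcal H_j,\tau_j)$, the part of this sum over $\Omega_j\cup\dots\cup\Omega_J$ is uniform on a sphere in the complement of the earlier rows. Its squared radius is one minus the energy of the earlier coefficients.

The claim is clear for $j=J$. Suppose it holds for $j+1$. The conditional law of that later part is determined by $\mathcal H_{j+1}$ alone. Given $(\mathcal H_j,\tau_j)$, the rows indexed by $\Omega_j$ are a uniform orthonormal frame and their coefficients are fixed. Adding their contribution therefore gives a unitarily invariant vector of fixed norm, which proves the claim for $j$. The case $j=0$ shows that $\zeta_t$ is uniform.

*Cost.* By Parseval's identity, the sum in (11) equals
$$R\sum_a|\xi_a|^2\|q_a-q'_a\|_2^2\le R\sum_j\beta_j2^{-j}(d_0+\dots+d_j)^2 .$$
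The vector $\beta$ is $\mathcal H_1$-measurable. By (12) and Minkowski's inequality,
$$\mathbb E[(d_1+\dots+d_j)^2\mid\mathcal H_1]\le C2^j\log K/K,\qquad \mathbb Ed_0^2\le C\log K/K .$$
Since $\sum_j\beta_j\le3$, (11) follows. ∎

Let $\|y\|_{(s)}$ be the Euclidean norm of the $s$ largest entries of $y$ in modulus. The vector $(|\zeta_k|^2)_k$ is uniform on the simplex, so its $i$th largest entry has mean $K^{-1}\sum_{j=i}^K1/j$. Summing over $i\le s$ gives
$$g(s/K)-1/K\le\mathbb E\|\zeta\|_{(s)}^2\le g(s/K). \tag{13}$$

### C. Upper bound for well-conditioned data

Define a norm on $\mathbb C^{R\times K}$ by
$$\mathcal N(G)^2=\sup_{N\ge R,\ \|x\|_2=1}\sum_n\|p_nG\|_{(s)}^2 .$$
Let $\tilde S$ be the shift $S$ with the sign of the wrapped entry reversed. For $0\le t<R$,
$$p_{n+t}=\tfrac12(p_n+p_{n+R})S^t+\tfrac12(p_n-p_{n+R})\tilde S^t .$$
Sum over $n$ and $t$, and use $\sum_n\|\frac12(p_n\pm p_{n+R})\|_2^2\le R\|x\|_2^2$. This yields
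$$\mathcal N(U)^2\le2\sup_{\|p\|_2=1}\sum_{t<R}\|pS^tU\|_{(s)}^2+2\sup_{\|p\|_2=1}\sum_{t<R}\|p\tilde S^tU\|_{(s)}^2 .$$
The matrix $\tilde S$ is unitarily similar to $e^{i\pi/R}S$, so Lemma 4 applies to both terms. By (13) and $g(s/K)\ge\log K/K$, we get $\mathbb E\mathcal N(U)^2\le CRg(s/K)$.

A standard complex Gaussian matrix factors as $G=(GG^H)^{1/2}U$, with independent factors and $U$ as in Lemma 4. The first factor divided by $\|G\|_2$ is an average of two unitary matrices. Hence
$$\mathbb E\mathcal N(G)\le\mathbb E\|G\|_2\;\mathbb E\mathcal N(U)\le C\sqrt{Rs\log(eK/s)}. \tag{14}$$

Now take a separated family as in (4), and scale each model so that $\mathbb E\|x\|_2^2=1$. Consider two members whose matrices $\Lambda,\Lambda'$ have smallest eigenvalues $\lambda,\lambda'\ge1/\kappa_0$. By (2),
$$\langle M-M',D-D'\rangle\ge(\lambda+\lambda')\Big(\tfrac12\|D-D'\|_F^2-\tfrac\varepsilon4\|D-D'\|_F\Big).$$
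Thus $\|M-M'\|_F\ge\varepsilon/(2\kappa_0)$. On the other hand, Cauchy–Schwarz gives $\langle M,G\rangle\le\mathcal N(G)$ for each member and every $G$.

Sudakov's inequality states that $k$ matrices at pairwise distance at least $\delta$ satisfy $\mathbb E\max\langle M,G\rangle\ge c\delta\sqrt{\log k}$. Together with (14), it proves the upper bound in (4).

### D. Lower bounds

*Data for a given bank.* Let $UU^H=I$, with distinct nonzero moduli within each row, and let $D=\Phi^HU/\sqrt R$. Take $N=R$. The $a$th image is $\gamma_a$ times the transpose of row $a$ of $\Phi$, so that
$$p_nD=\gamma_a\omega^{an}U_{a,:}/\sqrt R .$$
Choose $\gamma_a>0$ so that thresholding at $\sqrt\alpha$ keeps exactly $s$ entries, and give this image probability proportional to $\gamma_a^{-2}$. The model is white, and
$$\bar\chi(D)=\|U-U_{(s)}\|_F/\sqrt R, \tag{15}$$
where $U_{(s)}$ keeps the $s$ largest entries of each row. If instead the rows of $U$ are exactly $s$-sparse, large amplitudes $\gamma_a$ give floor zero.

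*Lower bound in (3).* Let $s_0=\min(s,R)$. Build $U$ block diagonally from $\lfloor R/s_0\rfloor$ independent uniform $s_0\times s$ blocks with orthonormal rows. Use an identity block on the remaining rows, of which there are fewer than $R/2$, and pad with zero columns.

All these banks have floor zero. For any fixed $D'$ among them, $\langle D,D'\rangle$ has mean at most $1/2$ and sub-Gaussian variance proxy $C/(Rs)$. The ball of radius $1/2$ about $D'$ therefore has probability at most $e^{-cRs}$. A maximal $1/2$-separated family has at least $e^{cRs}$ members.

*Lower bound in (4).* Put
$$r=\lfloor R/3\rfloor,\qquad k=\lfloor s/2\rfloor,\qquad q=\lfloor(K-r)/k\rfloor,\qquad n=rk .$$
Then $r\ge R/5$ and $kq\ge K/3\ge r$. In an $r\times(K-r)$ array, select $k$ disjoint groups of $q$ columns. Split the rows into at most $k$ batches of at most $q$ rows.

Let $\mathcal A$ consist of the matrices with exactly one entry $\pm k^{-1/2}$ per row in each group, zeros elsewhere, and no column used twice within a batch. Every row and column has at most $k$ nonzeros. Since $q(q-1)\cdots(q-j+1)\ge(q/e)^j$ for $j\le q$,
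$$|\mathcal A|\ge(2\max\{1,q/e\})^n\ge(2q)^{n/3}.$$
For uniform $A\in\mathcal A$, independence of the signs gives $\mathbb E\|AA^T\|_F^2\le r+r^2/(kq)\le2r$. Keep the matrices with $\|AA^T\|_F^2\le4r$. They make up at least half of $\mathcal A$.

View them as words of length $n$ over $2q$ symbols. A Hamming ball of radius $n/50$ has at most $2^{0.142n}(2q)^{n/50}\le(2q)^{n/6}$ elements. Greedy selection, starting from a pair $\pm A$, gives at least $\max\{2,\frac12(2q)^{n/6}\}$ matrices with
$$\|A-A'\|_F^2\ge\frac n{50}\cdot\frac2k\ge\frac R{125}.$$
Because $2q\ge\max\{2,K/s\}$, the logarithm of their number is at least $cRs\log(eK/s)$.

For each selected $A$, let $U_A$ be the first $R$ rows of the orthogonal matrix $\exp(tB)$, where
$$B=\begin{pmatrix}0&A\\-A^T&0\end{pmatrix},\qquad t=24\varepsilon .$$
The rows of $I+tB$ have at most $1+k\le s$ nonzeros. The spectral theorem gives
$$\|\exp(tB)-I-tB\|_F\le\tfrac12t^2\|B^2\|_F\le\tfrac12t^2\sqrt{8r}<t^2\sqrt R .$$
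So the right side of (15) is below $t^2\le\varepsilon/4$, and distinct banks are more than $t/12-2t^2\ge\varepsilon$ apart. An arbitrarily small feasible perturbation makes the moduli in each row distinct and nonzero, and preserves both strict inequalities. This completes the proof of Theorem 1.

## VI. Proof of Theorem 2

### A. Measure of the typical set

Define the $2$-Lipschitz, positively homogeneous function
$$\Delta(y)=\max_{0\le s\le K}\Big|\,\|y\|_{(s)}-\sqrt{g(s/K)}\,\|y\|_2\Big| .$$
Let $\mathcal G_\eta$ consist of the banks with
$$\sum_n\Delta(p_nD)^2\le\eta^2\|x\|_2^2\quad\text{for all }N\ge R,\ x\in\mathbb C^N. \tag{16}$$
By concentration and (13), each $\|\zeta\|_{(s)}$ has mean within $C/\sqrt K$ of $\sqrt{g(s/K)}$. A union bound over $s$ then gives $\mathbb E\Delta(\zeta)^2\le C\log K/K$.

Let $U=\sqrt RD$ with $D$ uniform. Set $h=\lceil R\sqrt{\log K/K}\rceil\le R$ and
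$$\Gamma(U)=\sup_{\|p\|_2=1}\Big(\frac1h\sum_{t<h}\Delta(pS^tU)^2\Big)^{1/2}.$$
Lemma 4 gives $\mathbb E\Gamma\le C(\log K/K)^{1/4}$. The function $\Gamma$ is $2$-Lipschitz in $U$. If the constant in the hypothesis on $\eta$ is large enough, then $\Gamma\le\eta/2$ with probability at least $1-e^{-cK\eta^2}$.

The last $t$ entries of $p_{n+t}-p_nS^t$ are $x_{n+R+j}-x_{n+j}$ for $0\le j<t$. Hence $\sum_n\|p_{n+t}-p_nS^t\|_2^2\le4t\|x\|_2^2$. By Minkowski's inequality,
$$\Big(\sum_n\Delta(p_nD)^2\Big)^{1/2}=\Big(\frac1{Rh}\sum_n\sum_{t<h}\Delta(p_{n+t}U)^2\Big)^{1/2}\le\Big(\Gamma+4\sqrt{\tfrac{h-1}R}\Big)\|x\|_2 .$$
Since $(h-1)/R\le\sqrt{\log K/K}$, (16) holds whenever $\Gamma\le\eta/2$.

### B. Lower bound for the floor

Let $D\in\mathcal G_\eta$. Scale the model so that $\mathbb E\|x\|_2^2=1$, and put $s_n=\|Z_{n,:}\|_0$. Cauchy–Schwarz and (16) give
$$\mathbb E\langle Z,\Psi D\rangle\le\Big(\mathbb E\sum_n\|p_nD\|_{(s_n)}^2\Big)^{1/2}\le\Big(\mathbb E\sum_n\frac{\|p_n\|_2^2}R\,g(s_n/K)\Big)^{1/2}+\eta .$$
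By concavity of $g$, the right side is at most $\sqrt{g(\theta)}+\eta$. The first inequality in (1) now gives (5).

### C. Sharpness

Let $K=R$, let $x$ be uniform on the unit sphere of $\mathbb C^N$, and put $a=\mathbb E\|\zeta\|_{(s)}^2$. Form $Z$ by keeping the $s$ largest entries of each row of $\Psi D$ and multiplying by $a^{-1/2}$.

Each $p_nD$ is unitarily invariant. Symmetry under permutations and phases therefore gives $\Lambda=I$, $\mathbb E\|Z\|_F^2=1$, and $M=\sqrt a\,D$. Thus $\bar\chi(D)=1-\sqrt a$, and (13) finishes the proof.

## VII. Proof of Corollary 3

Rescale the images and $\alpha$ so that $\sum_l\|x_l\|_2^2=1$. Put $b^2=\lambda_{\max}(\sum_l\Psi_l^H\Psi_l)\ge1$. Minimizing (P0) over the codes gives
$$f(D)=\sum_l\big\|\min\{|\Psi_lD|,\sqrt\alpha\}\big\|_F^2=1-\sum_{l,n}\max_{0\le s\le K}\big(\|p_{l,n}D\|_{(s)}^2-\alpha s\big),$$
where the minimum is entrywise. The first expression shows that $f$ is $2b$-Lipschitz with respect to $\operatorname{dist}$.

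In the second expression, use $\big|\|y\|_{(s)}^2-g(s/K)\|y\|_2^2\big|\le2\|y\|_2\Delta(y)$. The norms $\|p_{l,n}D\|_2$ do not depend on $D$. By (16) and Cauchy–Schwarz, all values of $f$ on $\mathcal G_\eta$ lie within $2\eta$ of a single number. With $\delta=\operatorname{dist}(D^{(T)},D_{\rm true})$, it follows that
$$f(D^{(0)})-f(D^{(T)})\le4\eta+2b\delta .$$

Next, $M_i=P_iD^{(i)}$ with $P_i=(RM_iM_i^H)^{1/2}\succeq\mu b^2I$ by (6). Identity (2) gives
$$f(D^{(i-1)})-f(D^{(i)})\ge2\langle M_i,D^{(i)}-D^{(i-1)}\rangle\ge\mu b^2\|D^{(i)}-D^{(i-1)}\|_F^2 .$$
Sum over $i$, use $b\ge1$, and apply Cauchy–Schwarz to obtain
$$r\le\delta+\sqrt{T(4\eta+2\delta)/\mu}.$$
If $\delta\le r/2$, this rearranges to $\delta\ge\mu r^2/(8T)-2\eta$. If $\delta>r/2$, the same inequality holds because $\mu\le1$ and $r\le2$.
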